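\documentclass[11pt,a4paper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\HH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\J}{\mathcal J}
\newcommand{\PP}{\mathcal P}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Load-bearing cracks in the sharp interface limit of phase-field
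infill optimization with a quadratic stress penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In this paper we compute the sharp interface limit of the two-scale phase-field
model for topology optimization proposed by Auricchio et al. We work in three
dimensions, with one load case, a design region enclosed by a solid skin that
receives the loads and the supports, and a convex stress penalty of at most
quadratic growth. The limit is a free-discontinuity problem. Besides voids it
admits cracks, which cost twice their area and on which the microscopic density
variable vanishes. These cracks transmit tractions, and they obey no interface
law apart from one inequality: their total work is nonnegative. An explicit
example, valid for von Mises penalties of every exponent $p\ge2$, shows that the
optimal phase-field cost can stay strictly below the cost of every real body as
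the interface thickness tends to zero.

\medskip
\noindent{\bf AMS (MOS) subject classification:} 74P05, 49J45, 49Q10, 74B05.

\section{Introduction}

A part made by additive manufacturing often consists of a solid skin and a light
interior, whose voids and local density can both be optimized. Auricchio,
Bonetti, Carraturo, H\"omberg, Reali and Rocca \cite{abchrr} describe these two
scales by two phase fields. The first one, $\vp$, separates material from void
through interfaces of thickness $\gamma$. The second one, $\chi\in[0,\vp]$,
grades the stiffness. Their cost contains a Ginzburg--Landau energy for $\vp$, a
Dirichlet energy for $\chi$, the compliance, and a penalty on the stress. The
void is filled with an ersatz material of stiffness $\gamma^2$. This scaling is
chosen in \cite{abchrr} with a view to a sharp interface limit, which is not
carried out there.

One would expect the optimal phase fields to converge to an optimal body with
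traction-free voids and a perimeter penalty. Such a statement is what would
justify printing a computed design and trusting its computed stress. We show
that it is false, and we identify the true limit. We treat a three-dimensional
design region inside a solid skin, under one load case.

There are two results. Theorem~\ref{main} gives the $\Gamma$-limit for every
convex stress penalty of at most quadratic growth, such as the square of the
excess of the von Mises stress over the yield stress. In the limit the
displacement may jump across surfaces \emph{that still carry load}. Traction and
jump are not related pointwise, not even by a sign condition: work can be taken
up on one crack and given back on a distant one. Only the total work has to be
nonnegative. Theorem~\ref{gap} shows that the optimization does exploit these
cracks. For a suitable load, and for penalties of any exponent $p\ge2$, the
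phase-field optimum almost satisfies a stress constraint that every real body
violates by a fixed amount.

When both phases have positive stiffness, a perimeter bound makes the state
depend continuously on the design \cite{ab}. The rigorous phase-field limits of
\cite{bc,bghr,as} belong to this setting. For the scaling $\gamma^2$, a
traction-free limit was derived in \cite{bgfs} by formal asymptotics around
solid--void interfaces, an ansatz that does not see cracks. Planar compliance
minimization with true voids is studied in \cite{cl}, and phase fields with
local stress constraints in \cite{bs}. The closest variational results are
\cite{bcs,cf}, where collapsing voids produce the same surface energy as here.
There, however, the displacement minimizes the total energy, so the cracks are
traction-free, and no equilibrium constraint has to be met by a recovery
sequence. To our knowledge, no sharp interface limit with vanishing ersatz
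stiffness and a stress objective was available in three dimensions.

The main task is to construct designs whose \emph{actual elastic solution}
imitates an arbitrary load-bearing crack at no extra cost in area. We open the
cracks into thin voids, carry the stress across them by a truss of negligible
surface, and couple the bars by cables that run in drilled channels. Several
ideas are borrowed. Layers of fibres that carry a force but allow slip appear in
\cite{mbh,mc}. Nonlocal behaviour produced by thin mechanisms goes back to
\cite{cs}, where unbounded stiffness is allowed. Thin struts have small perimeter
in three dimensions, which is central in \cite{pw}; stresses on sets of small
volume are also constructed in \cite{arr}. The distinction between regions with
few and with many cracks follows \cite{ccd}, and the final error estimate is the
one of Prager and Synge \cite{ps}.

Section~\ref{problem} introduces the phase-field problem and its limit.
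Section~\ref{results} states and proves the convergence theorem.
Section~\ref{example} contains the example, and Section~\ref{conclusions} lists
what remains open.

\section{The problem}\label{problem}

Let $D\Subset\Omega\subset\R^3$ be bounded Lipschitz domains. We call $D$ the
design region and assume that the skin $\Omega_1:=\Omega\setminus\overline D$ is
connected. The body is clamped on a set $\Gamma_0\subset\partial\Omega$ of
positive area, and $\mathcal V$ is the space of fields in $H^1(\Omega;\R^3)$ that
vanish there. The load $G$ is a bounded linear functional on
$H^1(\Omega_1;\R^3)$, for instance the work of boundary tractions and of body
forces in the skin. We write $e(w)$ for the symmetric gradient and $\|\cdot\|$
for the norm of $L^2(\Omega)$. Rigid motions are infinitesimal. A symmetric field
$\tau\in L^2(\Omega;\R^{3\times3})$ is \emph{equilibrated} if
\[
\int_\Omega\tau:e(w)\,dx=G(w)\qquad\text{for all }w\in\mathcal V .
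\]
Such a field is divergence-free in $D$.

The admissible controls are
\[
\mathcal C_{ad}:=\Big\{(\vp,\chi)\in H^1(\Omega)^2:\ 0\le\chi\le\vp\le1,\quad
\vp=1\text{ in }\Omega_1,\quad\int_\Omega\vp\,dx=m|\Omega|\Big\}.
\]
For $0<\gamma<1$, the state of a control is the unique $u\in\mathcal V$ for which
\[
\sigma:=k_\gamma(\vp)\,\K(\chi)e(u),\qquad
k_\gamma(\vp):=\vp^3+\gamma^2(1-\vp)^3\le1,
\]
is equilibrated. This is the interpolation of \cite{abchrr}. The problem studied
there, without prescribed voids or self-weight, reads as follows.

\medskip\noindent
$\mathbf{(CP)}_\gamma$\quad Minimize over $\mathcal C_{ad}$ the cost
\[
\J_\gamma:=\kappa_1\PP_\gamma(\vp)+\frac{\kappa_2}2\|\nabla\chi\|^2
+\kappa_4G(u)+\kappa_5\int_\Omega F(\sigma)\,dx,
\]
where
$\PP_\gamma(\vp):=\int_\Omega\big(\gamma^{-1}\W(\vp)+\frac\gamma2|\nabla\vp|^2\big)dx$.
\medskip

The limit problem uses Dal Maso's space $GSBD^2$ \cite{dm} of displacements with
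strain $e(u)\in L^2$ and jump set $J_u$ of finite area. We denote by
$\partial^*E$ the reduced boundary of a set $E$ in $\Omega$, and by $E^1$ its
points of density one. Functions in $H^1$ are identified with their precise
representatives. Let $\mathcal A_0$ be the class of triples $(E,\chi,u)$ such that
\begin{itemize}
\item[(A1)] $E$ has finite perimeter, $\Omega_1\subset E\subset\Omega$, and
$|E|=m|\Omega|$;
\item[(A2)] $u\in GSBD^2(\Omega)\cap H^1(\Omega_1;\R^3)$ vanishes on $\Gamma_0$
and outside $E$;
\item[(A3)] $\chi\in H^1(\Omega)$, $0\le\chi\le1_E$, and $\chi=0$ holds
$\HH^2$-a.e.\ on $J_u$;
\item[(A4)] $\sigma:=\K(\chi)e(u)$ is equilibrated;
\item[(A5)] $\Delta:=G(u)-\int_\Omega\sigma:e(u)\,dx\ge0$.
\end{itemize}
Note that $\chi\le1_E$ forces $\chi=0$ a.e.\ on $\partial^*E$. We set
\[
\ar(E,u):=\HH^2(\partial^*E)+2\,\HH^2(J_u\cap E^1),\qquad
c_\W:=\int_0^1\sqrt{2\W(s)}\,ds .
\]

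\noindent
$\mathbf{(CP)}_0$\quad Minimize over $\mathcal A_0$ the cost
\[
\J_0:=\kappa_1c_\W\ar(E,u)+\frac{\kappa_2}2\|\nabla\chi\|^2
+\kappa_4G(u)+\kappa_5\int_\Omega F(\sigma)\,dx .
\]

\begin{remark}\label{real}
For piecewise smooth fields, (A4) says that the traction $\sigma n$ vanishes on
the boundaries of the voids and is continuous across the cracks in $D$. It need
not vanish on the cracks, and $\Delta=\int_{J_u}\sigma n\cdot[u]\,d\HH^2$ is their
total work. By a \emph{real body} we mean a Lipschitz set $E$, possibly with
traction-free cracks, together with its elastic solution. Every real body has
$\Delta=0$, by Clapeyron's identity.
\end{remark}

\section{Main results}\label{results}

\begin{hypothesis}\label{hyp}
In addition to the setting of Section~\ref{problem}, assume that
\begin{itemize}
\item[\bf(H1)] $\W\in C([0,1])$ vanishes at $0$ and $1$ and is positive in between;
\item[\bf(H2)] $\K$ is a continuous map from $[0,1]$ to the symmetric positive
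definite elasticity tensors;
\item[\bf(H3)] $\kappa_1,\kappa_2>0$, $\kappa_4,\kappa_5\ge0$, and
$|\Omega_1|<m|\Omega|<|\Omega|$;
\item[\bf(H4)] $F$ is convex and $0\le F(\sigma)\le C(1+|\sigma|^2)$.
\end{itemize}
\end{hypothesis}

We use standard facts on sets of finite perimeter \cite{afp}, and the following
two results.
\begin{itemize}
\item[(R1)] \cite[Thm.~1.1]{ccc} If $\|e(w_k)\|+\HH^2(J_{w_k})$ is bounded for
$w_k\in GSBD^2(\Omega)$, then there are a subsequence, a Caccioppoli partition
$(P_j)$ of $\Omega$, rigid motions $g_k^j$ and $w\in GSBD^2(\Omega)$ such that
$w_k-g^j_k\to w$ a.e.\ in $P_j$, $|g^i_k-g^j_k|\to\infty$ a.e.\ for $i\ne j$, and
$e(w_k)\wto e(w)$ in $L^2$.
\item[(R2)] \cite{ccf,ccs} There are $c_1,C>0$ with the following property. If
$B$ is a ball of radius $\delta$, $w\in GSBD^2(B)$ and
$\HH^2(J_w)\le c_1\delta^2$, then
$\int_{B\setminus Z}|w-g|^2\le C\delta^2\int_B|e(w)|^2$ for some rigid motion $g$
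and some set $Z$ with $|Z|\le|B|/20$.
\end{itemize}

\begin{theorem}\label{main}
Assume Hypothesis~\ref{hyp}.
\begin{itemize}
\item[\rm(i)] Let $\gamma\to0$ along a sequence, and let
$(\vp_\gamma,\chi_\gamma)\in\mathcal C_{ad}$ have
$\PP_\gamma(\vp_\gamma)+\|\nabla\chi_\gamma\|$ bounded. Then there are a
subsequence and $(E,\chi,u)\in\mathcal A_0$ such that
\begin{equation}\label{conv}
\vp_\gamma\to1_E\text{ in }L^1,\quad
\chi_\gamma\wto\chi\text{ in }H^1,\quad
\sigma_\gamma\wto\sigma\text{ in }L^2,\quad
u_\gamma\wto u\text{ in }H^1(\Omega_1),
\end{equation}
and $c_\W\ar(E,u)\le\liminf\PP_\gamma(\vp_\gamma)$.
\item[\rm(ii)] For every $(E,\chi,u)\in\mathcal A_0$ there are
$(\vp_\gamma,\chi_\gamma)\in\mathcal C_{ad}$ such that, as $\gamma\to0$, all the
convergences \eqref{conv} are strong and
$\limsup\PP_\gamma(\vp_\gamma)\le c_\W\ar(E,u)$.
\item[\rm(iii)] Problem $\mathbf{(CP)}_0$ has a minimizer, and
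$\inf\J_\gamma\to\min\J_0$. Every sequence of controls with
$\J_\gamma-\inf\J_\gamma\to0$ has a subsequence that converges, in the sense of
\eqref{conv}, to a minimizer of $\mathbf{(CP)}_0$.
\end{itemize}
\end{theorem}

Part (iii) follows from (i) and (ii) in the usual way. Indeed, the last three
terms of the cost are nonnegative, lower semicontinuous under \eqref{conv}, and
continuous under strong convergence. Moreover $\inf\J_\gamma$ is bounded: use one
smooth cavity, $\chi=0$, and \eqref{apriori} below. This is the only place where
(H4) is needed. In the rest of the section we prove (i) and (ii).

\subsection{Compactness and lower bound}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
We write $k_\gamma=k_\gamma(\vp_\gamma)$ and pass to subsequences without
relabelling. Testing with $u_\gamma$ and using Korn's inequality in $\Omega_1$,
we get
\begin{equation}\label{apriori}
\int_\Omega k_\gamma|e(u_\gamma)|^2\,dx+\|\sigma_\gamma\|^2
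+\|u_\gamma\|_{H^1(\Omega_1)}^2\le C .
\end{equation}
By \cite{mo}, $\vp_\gamma\to1_E$ a.e.\ for some $E$ as in (A1). The integrands of
$\PP_\gamma$ converge weakly to a measure $\mu$, which dominates $c_\W\HH^2$ on
$\partial^*E$. Also $\chi_\gamma\to\chi$ a.e.\ and weakly in $H^1$.

By the coarea formula there are levels $s_\gamma\in(\frac14,\frac34)$ such that
the sets $E_\gamma=\{\vp_\gamma>s_\gamma\}$ have bounded perimeter. Apply (R1) to
$1_{E_\gamma}u_\gamma$, call the limit $w$, and put $u=1_Ew$. By \eqref{apriori}
the skin lies in a single piece of the partition, whose rigid motion may be taken
to be zero. This gives (A2). We have $1_{E_\gamma}e(u_\gamma)\wto e(u)$, and
$k_\gamma\K(\chi_\gamma)\to1_E\K(\chi)$ boundedly a.e. The $L^1$ norm of
$\sigma_\gamma$ outside $E_\gamma$ is at most
$C(\int_{\Omega\setminus E_\gamma}k_\gamma)^{1/2}\to0$. Hence
$\sigma_\gamma\wto\K(\chi)e(u)$, which gives (A4). Since $k_\gamma\le1$, we have
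$\int_\Omega\K(\chi_\gamma)^{-1}\sigma_\gamma:\sigma_\gamma\le G(u_\gamma)$, and
(A5) follows by lower semicontinuity.

It remains to show that, for $\HH^2$-a.e.\ $x_0\in J_u\cap E^1$,
\begin{equation}\label{dens}
\chi(x_0)=0\qquad\text{and}\qquad
\liminf_{r\to0}\frac{\mu(\overline B_r(x_0))}{\pi r^2}\ge2c_\W .
\end{equation}
Let $\nu$ be a weak limit of
$(k_\gamma|e(u_\gamma)|^2+|\nabla\chi_\gamma|^2)\,dx$. We may assume that
$\nu(\overline B_r(x_0))=o(r)$, that $x_0$ is a Lebesgue point of $\chi$, and that
the two sides of the tangent plane to $J_u$ are occupied, in the sense of
density, by pieces $P_i$ and $P_j$. Let $n$ be the normal. We choose a unit
vector $\xi$ arbitrarily close to $n$ as follows. If $i=j$, we require
$[u](x_0)\cdot\xi\ne0$. If $i\ne j$, the normalized differences
$g^i_\gamma-g^j_\gamma$ converge to a rigid motion $g\ne0$, and we require
$g\cdot\xi\not\equiv0$. Then $|(g^i_\gamma-g^j_\gamma)\cdot\xi|\to\infty$ a.e.

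Fix $s\in(0,\frac14)$ and consider the chords of $B_r(x_0)$ parallel to $\xi$,
measured by the area of their projection. Along each of them the
$\xi$-component of a rigid motion is constant. By the theorems of Egorov and
Fubini there is $c>0$ with the following property. For small $r$ and then small
$\gamma$, a set of chords of measure $\pi r^2|\xi\cdot n|-o(r^2)$ contains points
$y^\pm$ with
\[
\vp_\gamma(y^\pm)>1-s,\qquad\chi_\gamma(y^\pm)>\chi(x_0)-s,\qquad
|(u_\gamma(y^+)-u_\gamma(y^-))\cdot\xi|\ge c .
\]
If $\vp_\gamma\ge s$ between $y^-$ and $y^+$, then
$\int k_\gamma|e(u_\gamma)|^2\ge c^2s^3/(2r)$ on the chord. Such chords have
measure $o(r^2)$, because $\nu(\overline B_r)=o(r)$. On each remaining chord
$\vp_\gamma$, and so $\chi_\gamma$, drops below $s$. This costs at least
$2\int_s^{1-s}\sqrt{2\W}$ in Ginzburg--Landau energy, and at least
$(\chi(x_0)-2s)_+^2/(2r)$ in Dirichlet energy. Integrating over the chords, and
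letting $\gamma\to0$, $r\to0$, $s\to0$ and $\xi\to n$, we obtain \eqref{dens}.
\end{proof}

\subsection{Structures with cuts}

A \emph{bar} of side $a$ and force $f=\phi n$ is a prism with axis direction $n$
and square section of side $a$, carrying the stress $\phi a^{-2}n\otimes n$. It
exerts opposite uniform tractions at its two ends. The squared $L^2$ norm of its
stress is $|f|^2a^{-2}$ times its length.

A \emph{structure} is a quadruple $X=(S,\tau,v,\rho)$ with these properties.
\begin{itemize}
\item The void $\Omega\setminus S$ is an open polyhedral set compactly contained
in $D$. Lower-dimensional parts of $S$ are always discarded.
\item The stress $\tau$ is equilibrated and vanishes outside $S$.
\item The density $\rho\in H^1(\Omega)$ satisfies $0\le\rho\le1_S$.
\item The displacement $v:S\to\R^3$ belongs to $H^1(\Omega_1)$ and vanishes on
$\Gamma_0$. Near $\overline D$ it is locally Lipschitz on $S$, except across
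finitely many \emph{cuts}.
\end{itemize}
A cut is a cross-section of a bar with nonzero force such that, in a
neighbourhood of it, $S$ and $\tau$ coincide with the bar and its stress,
$\rho=0$, and $v$ is Lipschitz on each side. The \emph{box} of a cut of side $a$
is the concentric coaxial closed cube of side $20a$. The cut is \emph{isolated}
if these conditions hold in a neighbourhood of its box, with $v$ constant on each
side. Boxes of isolated cuts are always taken disjoint. The \emph{work} of a cut
is $\int\tau n\cdot[v]\,d\HH^2$. Integration by parts gives
\begin{equation}\label{work}
\text{total work of the cuts}=G(v)-\int_S\tau:e(v)\,dx .
\end{equation}
No constitutive law is imposed on a structure. We put
$\ar(X):=\HH^2(\Omega\cap\partial S)$ and
\[
d(X,X')^2:=\|1_S-1_{S'}\|^2+\|\tau-\tau'\|^2+\|1_Se(v)-1_{S'}e(v')\|^2
+\|\rho-\rho'\|_{H^1}^2 .
\]
The same formula defines the distance to a quadruple $(E,\sigma,u,\chi)$. By
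Korn's inequality, $d$ also controls $\|v-v'\|_{H^1(\Omega_1)}$.

A load is \emph{balanced} if it vanishes on rigid motions. To \emph{fill} a set
means to add the stress, given by the next lemma, that equilibrates a balanced
load on it.

\begin{lemma}\label{fill}
{\rm(a)} Let $O$ be a connected finite union of bounded Lipschitz domains. Every
balanced $\lambda\in H^1(O;\R^3)'$ has the form $\lambda(w)=\int_O\tau:e(w)$ with
$\|\tau\|\le C_O\|\lambda\|_{(H^1)'}$. Suppose that $O$ is a cube and that
$\lambda$ consists of tractions $t_i$ on squares of side $a_i$, each of which is a
face of a cube in $\overline O$. Then
$\|\tau\|\le C\sum_ia_i^{1/2}\|t_i\|_{L^2}$ with an absolute constant. In
particular the end of a bar contributes $C|f|a^{-1/2}$.

{\rm(b)} Let $\Lambda\subset D$ be a point or a smooth compact simple arc, and let
$T_t$ be its $t$-neighbourhood. If $t$ is small and $\tau$ is equilibrated, there
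is an equilibrated $\tau'$ that vanishes in $T_t$, equals $\tau$ outside $T_{2t}$,
is supported within distance $Ct$ of $\supp\tau$, and satisfies
$\|\tau'-\tau\|\le C\|\tau\|_{L^2(T_t)}$.
\end{lemma}

\begin{proof}
(a) Use Korn's inequality and the Riesz theorem. On a cube, after subtracting a
rigid motion, $\|w\|_{L^6}+\|\nabla w\|_{L^2}\le C\|e(w)\|_{L^2}$, and this
inequality is scale invariant. The trace inequality on the small cubes then bounds
the $L^2$ norm of $w$ on the $i$-th square by $Ca_i^{1/2}\|e(w)\|_{L^2}$.

(b) Divide $\Lambda$ into arcs of length about $t$. Cover the shell
$T_{2t}\setminus T_t$ by the portions that lie over three consecutive arcs. After
rescaling, these portions are uniformly Lipschitz domains. On each of them
subtract from $w$ a rigid motion given by Korn's inequality, extend the remainder
into $T_t$, and add the rigid motion back. A partition of unity along $\Lambda$
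yields a linear extension $\tilde w$. Its strain is bounded in $L^2$, locally at
scale $t$, by the strain of $w$ in the shell. For a point, one portion suffices.
Since $w-\tilde w\in H^1_0(T_t)$, we have
$\int_{T_t}\tau:e(w)=\int_{T_t}\tau:e(\tilde w)$. By the Riesz theorem this equals
$\int\tau'':e(w)$, where $\tau''$ is carried by the part of the shell near
$\supp\tau$ and $\|\tau''\|\le C\|\tau\|_{L^2(T_t)}$. Put
$\tau'=1_{\Omega\setminus T_t}\tau+\tau''$.
\end{proof}

The next lemma shows that a cut which does no work can be built from ordinary
material, however large its jump is.

\begin{lemma}\label{cut}
Consider a cut of side $a$ in a structure $X$, and let $\eps>0$. Each of the
following operations changes $X$ only in an arbitrarily small neighbourhood of the
cut, and gives a structure $X'$ with $\ar(X')\le\ar(X)+3a^2$.

{\rm(a)} The cut can be replaced by isolated cuts, of sides $a_i$ and forces $f_i$,
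with $d(X,X')\le\eps$, $\sum a_i^2\le a^2$ and $\sum(a_i^3+|f_i|^2/a_i)\le\eps$.

{\rm(b)} If $v$ is constant on each side and the work is $\omega$, the cut can be
removed with $d(X,X')^2\le C|\omega|+\eps$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $s\,n\otimes n$ be the stress and $z$ the axial coordinate. Divide the cut into
squares of small side $\ell$. Remove the slab $|z|<\ell/2$ from the bar. Across the
gap, through the centre of each square, insert a bar of side $a'\le\ell/100$ and
force $s\ell^2n$. Fill the cubes of side $\ell$ adjacent to the slab. The area
grows by at most $3a^2$, and by Lemma~\ref{fill}(a)
\begin{equation}\label{split}
\|\tau'-\tau\|^2\le Cs^2a^2\ell^3/a'^2 .
\end{equation}

For (a), take $a'=\ell/100$. With a cut-off in $z$, make $v$ constant on each side
of the cut in the middle half of every new bar. The strain remains bounded as
$\ell\to0$. Hence $d(X,X')^2$ and $\sum(a_i^3+|f_i|^2/a_i)$ are $O(\ell)$.

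For (b), take $a'=c\,\ell^{3/2}$ with $c>0$ fixed. Let $v^-$ and $v^-+j$ be the two
displacements. Let $\psi$ be a smooth function, equal to $0$ for $t\le-\frac14$ and
to $1$ for $t\ge\frac14$. On each new bar, with $x'$ the transversal position
relative to its axis, set
\[
v'=v^-+\psi(z/\ell)\,j-\ell^{-1}\psi'(z/\ell)\,(j\cdot x')\,n .
\]
The shear terms cancel, so that
$e(v')=\big(\ell^{-1}\psi'\,j\cdot n-\ell^{-2}\psi''\,j\cdot x'\big)n\otimes n$.
Together with \eqref{split} this gives
\[
d(X,X')^2\le Ca^2\big(s^2c^{-2}+c^2(j\cdot n)^2+c^4\ell|j|^2+\ell\big).
\]
The infimum over $c$ of the first two terms is $2C|\omega|$, because
$\omega=sa^2j\cdot n$. Choose $c$, and then $\ell$.
\end{proof}

\subsection{From cracks to bars}

\begin{proposition}\label{open}
Let $(E,\chi,u)$ satisfy {\rm(A1)--(A3)}, with any volume. Let $\sigma$ be any
equilibrated field that vanishes outside $E$. For every $\eps>0$ there is a
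structure $X$ within distance $\eps$ of $(E,\sigma,u,\chi)$, with
$\ar(X)\le\ar(E,u)+\eps$, whose cuts have total area at most $\eps$. If $E$ has
measure zero in a neighbourhood of a closed ball $B_*\subset D$, we can also have
$S\cap B_*=\emptyset$.
\end{proposition}

\begin{proof}
\emph{Step 1: the void.}
The set $\Sigma:=\partial^*E\cup J_u\subset\overline D$ is rectifiable and has
finite area. Let $\HH^2_\infty$ denote the Hausdorff content, and fix $\eta>0$ and
$M\ge2$. By Egorov's theorem there is a compact $K\subset\Sigma$, which is a finite
disjoint union of compact subsets of $C^1$ graphs, such that
$\HH^2(\Sigma\setminus K)<\eta$ and $\HH^2_\infty(\Sigma\cap B_r(x))\ge r^2$ for
all $x\in K$ and all $r$ below a fixed bound. Write $K_r$ for its closed
$r$-neighbourhood. The trace theorem for $1_E$ on the graphs gives
\begin{equation}\label{mink}
\limsup_{r\to0}r^{-1}|E\cap K_r|\le\ar(E,u).
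\end{equation}

We now let $\delta\to0$; constants $C$ do not depend on $\delta$. Call $x$
\emph{singular} if $\HH^2_\infty(\Sigma\cap B_\delta(x))\ge c_0\delta^2$, where
$c_0\le1$ is a small absolute constant. All points of $K$ are singular.

If $x$ is not singular, the part of $\Sigma$ in $B=B_\delta(x)$ is covered by a
union $O$ of open balls whose surfaces add up to at most a multiple of
$c_0\delta^2$. Apply the relative isoperimetric inequality to $E\setminus O$. For
small $c_0$ it shows that $E$ occupies either at least $9/10$ or at most $1/10$ of
$B$. We call $x$ \emph{full} or \emph{empty} accordingly. By continuity, the type is
constant on connected sets of nonsingular points. Next let $\bar e$ be the mean of
$e(u)$ on $B$, and apply (R2) to $y\mapsto1_{B\setminus O}(y)(u(y)-\bar ey)$. We get
an affine map $g_x$ with $e(g_x)=\bar e$ and a set $Z_x$ such that
\begin{equation}\label{aff}
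|Z_x|\le\frac{|B|}{10},\qquad
\int_{B\setminus Z_x}|u-g_x|^2\le C\delta^2\int_B|e(u)-\bar e|^2 .
\end{equation}
A $2\delta$-separated set of singular points has $O(\delta^{-2})$ elements.
Comparing $1_E$ with its averages on balls, we also find
\begin{equation}\label{types}
|\{\text{full}\}\setminus E|+|\{\text{empty}\}\cap E|\le C_1\delta ,
\end{equation}
where $C_1$ depends only on the perimeter of $E$.

Let $\theta_1$ equal $1$ on $K_\delta$, vanish outside $K_{M\delta}$, and be affine
in $\dist(\cdot,K)$ in between. Let $\theta_2=(1-\dist(\cdot,N)/\delta)_+$, where $N$
is the set of singular points outside $K_\delta$. The balls $B_\delta(x)$, $x\in N$,
meet $\Sigma$ only in $\Sigma\setminus K$. Hence $\int|\nabla\theta_2|\le C_2\eta$
with $C_2$ absolute. Put $\theta=\max(\theta_1,\theta_2)$, except at empty points,
where $\theta=1$. This function is Lipschitz, and it is less than $1$ only at full
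points. By \eqref{mink} and \eqref{types},
\[
\limsup_{\delta\to0}\int|\nabla\theta|\,dx\le\frac{M\ar(E,u)+C_1}{M-1}+C_2\eta
<\ar(E,u)+\frac\eps2 ,
\]
if $M$ is large and $\eta$ is small.

The function $\theta$ may reach into the skin. Since $D$ is Lipschitz, there is a
smooth field $b$, supported near $\partial D$, such that $\Phi(x)=x+\delta b(x)$
maps $\Omega_1$ to distance at least $(M+20)\delta$ from $D$. Approximate
$\theta\circ\Phi$ by a piecewise affine function and use the coarea formula. This
gives an open polyhedral set $V$ with
\[
\{\theta\circ\Phi=1\}\subset V\subset\{\theta\circ\Phi>0\},\qquad
\HH^2(\partial V)\le\ar(E,u)+\eps/2 .
\]
The $10\delta$-neighbourhood $U$ of $V$ lies in $D$, and
\begin{equation}\label{near}
\text{every point of $U$ is within distance $C\delta$ of a singular or empty point.}
\end{equation}
The points within $C\delta$ of a singular point have volume $O(\delta)$. Apart from
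them, the points of $U$ are empty and the points outside $V$ are full. By
\eqref{types},
\begin{equation}\label{thin}
|E\cap U|\le C\delta,\qquad|\Omega\setminus(V\cup E)|\le C\delta .
\end{equation}
The first bound also holds for any $C\delta$-neighbourhood of $V$.

\emph{Step 2: displacement and density.}
Let $(\psi_i)$ be a smooth partition of unity with supports of diameter
$\delta/100$, bounded overlap, and $|\nabla\psi_i|\le C/\delta$. Whenever possible,
pick a nonsingular $x_i\in\supp\psi_i$. Outside $V$, and away from
$\partial\Omega$, define
\[
v=\sum_i(\psi_i\circ\Phi)\,g_{x_i}.
\]
If two supports meet, the two sets $B\setminus Z_{x_i}$ share at least half of $B$.
So \eqref{aff} controls the difference of the two affine maps on every
$C\delta$-neighbourhood of $B$. It follows that $\int_{\Omega\setminus V}|e(v)-e(u)|^2$
is bounded by $C$ times the sum of the squared $L^2$ oscillations of $e(u)$ on the
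balls $B_{C\delta}(x_i)$. This sum tends to $0$. On compact subsets of $\Omega_1$ we
may take $Z_x=\emptyset$, so that $v\to u$ in $L^2$ there. A fixed cut-off therefore
lets us make $v=u$ near $\partial\Omega$.

Let $\rho=\zeta\chi$, where $0\le\zeta\le1$, $\zeta=0$ within $5\delta$ of $V$,
$\zeta=1$ outside $U$, and $|\nabla\zeta|\le C/\delta$. If $x$ is singular or empty,
then $\chi$ vanishes on a subset of $B_\delta(x)$ of Hausdorff content at least
$c\delta^2$, and hence of capacity at least $c\delta$. Poincar\'e's inequality gives
$\int\chi^2\le C\delta^2\int|\nabla\chi|^2$ on $B_{C\delta}(x)$. By \eqref{near},
$\|\rho-\chi\|_{H^1}^2$ is thus at most $C\int|\nabla\chi|^2$, taken over a
$C\delta$-neighbourhood of $V$. This tends to $0$ by \eqref{thin}, since
$\nabla\chi=0$ outside $E$.

\emph{Step 3: the truss.}
We still have to carry $\sigma$ through $V$. Take a grid of cubes of side $\delta$,
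and let $\mathcal Q$ be the family of cubes at distance at most $2\delta$ from $V$.
For a face $A$ of such a cube put $\alpha_A=\HH^2(E\cap A)^{1/2}\le\delta$. The
Sobolev inequality in the square gives
\[
\alpha_A\le C\big(\mathrm{Per}(E\cap A;A)+\alpha_A^2/\delta\big).
\]
We average over the translations of the grid and use \eqref{thin}. For some
translation, $\sigma$ has $L^2$ traces on all faces, these traces vanish outside $E$
and are balanced on each cube, and
\begin{equation}\label{faces}
\delta\sum_A\alpha_A\le C,\qquad
\delta\sum_A\|\sigma\|^2_{L^2(A)}\le C\|\sigma\|_{L^2(U)}^2=o(1).
\end{equation}
Put $\vartheta=\delta+\|\sigma\|_{L^2(U)}^{1/2}$, so that $\vartheta\to0$.

In the unit grid, fix a periodic pattern of short disjoint segments, six of which
cross each face transversally at interior points. For a generic choice, forces
along these six lines generate every resultant force and moment, and the endpoints
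in one cube are not coplanar. Scale the pattern by $\delta$.

At each face $A$ with $\alpha_A>0$, turn the six segments into bars of side
$\vartheta\alpha_A$, which we call struts. Choose their forces to have the same
resultant and moment as the traction $\sigma n$ on $A$, and omit struts with zero
force. These forces are at most $C\alpha_A\|\sigma\|_{L^2(A)}$. In each
$Q\in\mathcal Q$ the forces at the endpoints are balanced. The complete graph on a
non-coplanar set of points is infinitesimally rigid, so it carries them with forces
of the same order. Realize its edges as bars of side
$\vartheta\max_{A\subset\partial Q}\alpha_A$. Put a cube of ten times that side
around each endpoint, and fill it. Finally, delete the original $\sigma$ in the
cubes of $\mathcal Q$. A neighbouring cube outside $\mathcal Q$ now receives strut
forces instead of the traction on a face. The difference is balanced, and we fill
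that cube.

The resulting field $\tau$ is equilibrated. By Lemma~\ref{fill}(a) and
\eqref{faces},
\[
\|\tau-\sigma\|^2\le C\|\sigma\|^2_{L^2(U)}
+C\vartheta^{-2}\delta\sum_A\|\sigma\|_{L^2(A)}^2\le C\vartheta^2 .
\]
The truss, which consists of the bars and the small cubes, has area at most
$C\delta\sum_A\vartheta\alpha_A\le C\vartheta$.

Enclose each member of the truss in a slightly larger open prism. Remove these
prisms from $\Omega\setminus V$, as far as they lie in the interior of
$\bigcup\mathcal Q$, and add the truss. Call the result $S$. Then $\tau$ and $\rho$
vanish outside $S$, and the area has grown by at most $C\vartheta$. The truss touches
the rest of $S$ only through the struts that leave $\bigcup\mathcal Q$. The inner
bars stay at distance $c\delta$ from the faces, so near a face each strut is away
from all other members. Cut each outgoing strut there, inside its cube of
$\mathcal Q$. That cube does not meet $V$, so we can keep $v$ on the outer stub. On
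the rest of the truss put $v=0$. The cuts have total area at most $C\vartheta$.
By \eqref{thin} and Step~2, $X=(S,\tau,v,\rho)$ has the required properties for small
$\delta$. Near $B_*$ all points are empty and all $\alpha_A$ vanish, so
$S\cap B_*=\emptyset$.
\end{proof}

\subsection{Transfer of work by cables}

The work of a single cut may be large and of either sign. We now collect all of it
in one cut. Three dimensions are essential here, because a thin cable has
negligible area and negligible capacity.

\begin{lemma}\label{cable}
Let all cuts of $X$ be isolated. Choose two of them, with sides $a_i$ and forces
$f_i$, $i=1,2$, and let $\eps>0$. They can be replaced by one isolated cut of side
$a_2/100$ and force $f_2$, whose box lies in the second box. The other cuts are
unchanged, and the area grows by at most $C(a_1^2+a_2^2)+\eps$. The $i$-th box
contributes at most $C(a_i^3+|f_i|^2/a_i)$ to $d(X,X')^2$, and the rest of $\Omega$
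at most $\eps$. The constant $C$ is absolute. A given closed ball $B_*$ in the void,
disjoint from the boxes, can be kept void.
\end{lemma}

\begin{proof}
\emph{The beads.}
Let $z$ be the axial coordinate in the $i$-th box, and let $v_i^\pm$ be the
displacements for $\pm z>0$. We call the side $z>0$ the upper one. Remove the two
pieces $a_i/2<|z|<5a_i$ of the bar. What remains is a central cube, the bead, and two
stubs. Join the bead to each stub by a coaxial bar of side $a_i/100$ and force $f_i$,
ending in the interiors of the bead and of the last cube of the stub. Fill these
cubes. This costs $C(a_i^3+|f_i|^2/a_i)$ in $d^2$ and $Ca_i^2$ in area.

\emph{The cable.}
There is a line $\mathcal L$ through the centre $P_1$ of the first box that meets the
second axis, at a point $P_2$, and whose direction $b$ is parallel to neither axis.
Choose two disjoint smooth simple arcs in $D$ that avoid $B_*$ and the other boxes.
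The first joins the two beads and contains a segment of $\mathcal L$ outside the
boxes. The second joins the two upper stubs. Inside the boxes both run straight
through the void, orthogonally to the axes.

Extend $v$, from the stubs and the part of $S$ outside all boxes, to a Lipschitz map
$\tilde v$ on $D$. Add to $S$ a thin tube around the second arc, with displacement
$\tilde v$. Curves have zero capacity, so an arbitrarily small change in $H^1$ lowers
$\rho$ to zero near the first arc. Apply Lemma~\ref{fill}(b) to the part of this arc
outside the boxes. Remove $T_t$ from $S$, and add the shell $T_{2t}\setminus T_t$ with
displacement $\tilde v$. The shell carries no stress near its two ends, and we leave
these open. Through this channel lay a thinner wire that joins the beads, touches
nothing else, and is a prism along the segment of $\mathcal L$. Round solid parts are
replaced by slightly larger polyhedral ones. All these changes are arbitrarily small,
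both in $d$ and in area, if the radii are small. We now fix the radii.

\emph{The forces.}
Let $\beta>0$ be small. Turn the prism into a bar that pulls the first half of the wire
with the force $\beta b$, and the second half with $-\beta b$. Replace the two upper thin
bars by bars with forces $f_1-\beta b$ and $f_2+\beta b$, whose axes pass through $P_1$
and $P_2$. As $\beta\to0$ they converge to the previous bars. On the $i$-th bead,
together with its half of the wire, there act three forces that add up to zero and whose
lines pass through $P_i$. So they are balanced. On the upper stubs, which are joined by
the tube, the loads change by $\beta b$ at $P_1$ and by $-\beta b$ at $P_2$. This change
is balanced too, since $P_1,P_2\in\mathcal L$. Fill these three connected sets. They are
fixed, and the changes of their loads tend to zero with $\beta$. Hence the stress changes
arbitrarily little. We now fix $\beta$.

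\emph{The displacements.}
Cut the four thin bars and the prism in the middle. Give the $i$-th bead, with everything
attached to it up to these cuts, a constant displacement $w_i$. The stubs keep $v_i^\pm$.
Since $b$ is parallel to neither $f_i$, we can solve first for $w_1$ and then for $w_2$
the equations
\begin{align*}
f_1\cdot(w_1-v_1^-)&=0,&(f_1-\beta b)\cdot(v_1^+-w_1)&=0,\\
b\cdot(w_2-w_1)&=0,&(f_2+\beta b)\cdot(v_2^+-w_2)&=0 .
\end{align*}
The $w_i$ may be very large, but they produce no strain. Four of the five cuts now do no
work, and we remove them by Lemma~\ref{cut}(b). The lower cut in the second box is the
one that remains.
\end{proof}

\subsection{Construction of the phase fields}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
By a diagonal argument it suffices to obtain the conclusions up to an arbitrarily small
error.

\emph{Step 1: room for the volume constraint.}
Since $0<|E\cap D|<|D|$, there are balls $B_{2t}\Subset D$, with $t$ arbitrarily small,
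of which $E$ occupies exactly $15/16$. Replace $E$ by $(E\cup B_{2t})\setminus B_t$, put
$u=0$ in $B_{2t}$, cut $\chi$ off near $\overline B_{2t}$, and remove the stress from
$B_t$ by Lemma~\ref{fill}(b). The change in $d$ and the increase of $\ar$ tend to zero
with $t$. The volume has decreased by $|B_t|/2$. Put $B_*=\overline B_{0.9t}$, so that
$|B_*|>|B_t|/2$. All later errors are taken small with respect to $|B_t|$.

\emph{Step 2: reduction to one cut.}
Apply Proposition~\ref{open}, and then Lemma~\ref{cut}(a) to every cut. We obtain
isolated cuts, numbered $1,\dots,N$, for which $\sum(a_i^2+|f_i|^2/a_i)$ is arbitrarily
small. By Lemma~\ref{cable}, merge the first into the second, the result into the third,
and so on, each time with a tolerance much smaller than $N^{-2}$. Each of the original
boxes is used at most twice, and they are disjoint. We arrive at a structure
$X=(S,\tau,v,\rho)$ with $S\cap B_*=\emptyset$ and at most one cut, which is isolated and
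has small side $a$. It is arbitrarily close to the original $(E,\sigma,u,\chi)$, and
$\ar(X)$ exceeds $\ar(E,u)$ by arbitrarily little.

By \eqref{work}, the total work $\omega$ is close to $\Delta$. If $\Delta=0$, we remove
the cut by Lemma~\ref{cut}(b). If $\Delta>0$, the cut exists and $\omega>0$. Let
$s\,n\otimes n$ be its stress, write $\odot$ for the symmetrized tensor product, and let
$\mathbb A$ be the positive definite matrix given by
$\mathbb A\xi=(\K(0)(\xi\odot n))n$. Choose $h>0$ such that the jump
\[
j:=hs\,\mathbb A^{-1}n
\]
does the work $\omega$. By translating a short piece of the bar, we split the cut into
two. One has the jump $j$. The other does no work, and we remove it by
Lemma~\ref{cut}(b). In both cases, (A4) and dominated convergence show that the defect
\[
\varkappa:=\|\tau-1_S\K(\rho)e(v)\|
\]
is arbitrarily small.

\emph{Step 3: the controls.}
Choose a Lipschitz profile $q:\R\to[0,1]$, equal to $1$ on $(-\infty,0]$, positive on
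$(0,t_0)$ and zero afterwards, for which $\int(\W(q)+\frac12q'^2)$ is close to $c_\W$. Let
$B\subset B_*$ be a concentric ball, and put
\[
\chi_\gamma=\rho,\qquad\vp_\gamma=q\big(\dist(\cdot,S\cup B)/\gamma\big).
\]
If a cut is left, let $z$ be the axial coordinate, and replace $\vp_\gamma$ near the cut
by its minimum with the notch
\begin{equation}\label{notch}
p_\gamma(z):=\max\big\{\gamma^{1/3},\ q\big(t_0+h/2-|z|/\gamma\big)\big\}.
\end{equation}
In the layer $|z|<h\gamma/2$ the notch has stiffness
$k_\gamma(p_\gamma)=\gamma(1+o(1))$. In its two transition zones, dominated convergence
gives
\begin{equation}\label{trans}
\int\frac{dz}{k_\gamma(p_\gamma)}\le
2\int_0^{t_0}\frac{\gamma\,dr}{\max\{\gamma,q(r)^3\}}\longrightarrow0 .
\end{equation}
By Step~1 and continuity, for small $\gamma$ we can choose the radius of $B$ so that
$\int\vp_\gamma=m|\Omega|$. Since $\rho$ vanishes outside $S$ and near the cut,
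$(\vp_\gamma,\chi_\gamma)\in\mathcal C_{ad}$. The coarea formula, together with
$\W(\gamma^{1/3})\to0$, gives
\[
\limsup_{\gamma\to0}\PP_\gamma(\vp_\gamma)\le
\big(\ar(X)+\HH^2(\partial B_*)+2a^2\big)\int\big(\W(q)+\tfrac12q'^2\big).
\]
This is the required bound on the surface energy.

\emph{Step 4: the states.}
Write $\K_\gamma=k_\gamma(\vp_\gamma)\K(\rho)$ and
$\|w\|_\gamma^2=\int_\Omega\K_\gamma e(w):e(w)$. Extend $v$ to $\Omega$ so that it
vanishes on $B_*$ and is Lipschitz near $\overline D$, apart from a term
$j\,\zeta\,1_{\{z>0\}}$. Here $\zeta$ is a cut-off that equals $1$ near the cut and has
small support. Let $v_\gamma\in\mathcal V$ be obtained by replacing $1_{\{z>0\}}$ with
its affine interpolation across $|z|<h\gamma/2$. As $\tau$ is equilibrated, the state
$u_\gamma$ satisfies
\begin{equation}\label{res}
\|u_\gamma-v_\gamma\|_\gamma=\sup_{w\in\mathcal V,\ \|w\|_\gamma\le1}
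\int_\Omega\big(\K_\gamma e(v_\gamma)-\tau\big):e(w)\,dx .
\end{equation}

Outside $S$ we have $\tau=0$, and $\int k_\gamma|e(v_\gamma)|^2\to0$. Indeed, the strain
of $v_\gamma$ vanishes on $B_*$, and it is bounded outside the layer. In the layer it is
$O(1/\gamma)$, while $k_\gamma\le2\gamma$ on a volume $O(\gamma^2)$ next to the bar and
$k_\gamma=\gamma^2$ elsewhere. On $S$, away from the notch, the contribution to
\eqref{res} is at most $C\varkappa$. The transition zones of the notch contribute $o(1)$
by \eqref{trans}.

There remains the part $L_\gamma$ of the layer inside the bar. There
$\K_\gamma e(v_\gamma)=(1+o(1))\,h^{-1}\K(0)(j\odot n)$. By the choice of $j$, this equals
$\tau+\Theta+o(1)$, where $\Theta$ is a constant symmetric matrix with $\Theta n=0$. For
every function $\psi$ of the transversal variables, the Cauchy--Schwarz inequality gives
\[
\int_{L_\gamma}|\psi|\,|e(w)|\,dx\le C\|\psi\|_{L^2(\mathrm{cut})}\|w\|_\gamma .
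\]
So the term $o(1)$ is negligible. For the same reason we may replace $\Theta$ by
$\psi\Theta$, where $\psi$ is smooth, compactly supported in the cut, and close to $1$ in
$L^2$. On a fixed piece $O$ of the bar we have $k_\gamma\ge\gamma$. Korn's inequality
gives a rigid motion $g$ with $\|w-g\|_{H^1(O)}\le C\gamma^{-1/2}$. Since $\Theta n=0$, a
transversal integration by parts and the trace inequality yield
\[
\Big|\int_{L_\gamma}\psi\,\Theta:e(w)\,dx\Big|
=\Big|\int_{L_\gamma}\Theta\nabla\psi\cdot(w-g)\,dx\Big|\le C_\psi\,\gamma^{1/2}.
\]
Hence $\limsup\|u_\gamma-v_\gamma\|_\gamma\le C\varkappa$, with $C$ depending only on
$\K$. Moreover $\K_\gamma e(v_\gamma)\to1_S\K(\rho)e(v)$ in $L^2$. We conclude that
\[
\limsup_{\gamma\to0}\big(\|\sigma_\gamma-\tau\|
+\|u_\gamma-v\|_{H^1(\Omega_1)}\big)\le C\varkappa .\qedhere
\]
\end{proof}

\begin{remark}
If $\Delta=0$, the structure of Step~2 has no cut, and no grey layer is needed. Its
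elastic stress, computed with true voids, is within $C\varkappa$ of $\tau$ by the argument
of \eqref{res}. Thus load-bearing cracks of zero total work already arise as limits of
real bodies with bounded perimeter. Intermediate values of $\vp$ are used only to store
the energy $\Delta$ at no cost in $\int F(\sigma)$.
\end{remark}

\section{An explicit example}\label{example}

We now show that cracks with $\Delta>0$ can decide the outcome of the optimization. Let
$\sigma_{vM}=\sqrt{3/2}\,|\dev\sigma|$ be the von Mises stress. The proof is direct and
does not need {\bf(H4)}.

\begin{theorem}\label{gap}
Let $\K\equiv\mathrm{Id}$, $\kappa_5=1$ and $F(\sigma)=(\sigma_{vM}-1)_+^p$ with
$2\le p<\infty$, and assume {\bf(H1)} and {\bf(H3)}. There are concentric balls
$D\Subset\Omega$ with $\Gamma_0=\partial\Omega$, a radial load $G$, and constants $c,C>0$
independent of $m$ and of the $\kappa_i$, with the following properties.
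\begin{itemize}
\item[\rm(a)] Every triple in $\mathcal A_0$ with $\Delta=0$, and in particular every real
body, has $\int_\Omega F(\sigma)\,dx\ge c$.
\item[\rm(b)] For $m$ close to $1$,
$\ \limsup_{\gamma\to0}\inf\J_\gamma\le C(\kappa_1+\kappa_4+1-m)$.
\end{itemize}
\end{theorem}

So, if $\kappa_1$, $\kappa_4$ and $1-m$ are small, the optimal phase-field cost is less than
half the cost of every real body, for all small $\gamma$. For $p=2$, Theorem~\ref{main}
then shows that every minimizer of $\mathbf{(CP)}_0$ has $\Delta>0$.

\begin{proof}
Let $L$ be large, $R=e^{L+2}$, $D=B_1$ and $\Omega=B_R$. Put $r=|x|$ and $\hat x=x/r$. A
displacement $y(r)x$ has the stress $yI+ry'\,\hat x\otimes\hat x$, whose von Mises value is
$|ry'|$. Define $u^*=y(r)x$ in the skin by $y(R)=0$, with $ry'=1$ for $r>e^{L+1}$ and
$ry'=-1$ for $1<r<e^{L+1}$. At $r=1$ the radial displacement is $L$ and the radial stress is
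$L-1$. In $D$ put $u^*=(L-1)x$. Then $\sigma^*=e(u^*)$ has continuous traction across the
unit sphere, and $u^*$ jumps there by $\hat x$. The load $G(w):=\int_\Omega\sigma^*:e(w)$
depends only on $w|_{\Omega_1}$, and
\[
G(u^*)-\|\sigma^*\|^2=4\pi(L-1).
\]

(a) By H\"older's inequality we may take $p=2$. Suppose that there are triples with
$\Delta=0$ and $\int F(\sigma_k)\to0$. From $\|\sigma_k\|^2=G(u_k)\le C\|\sigma_k\|$ we get,
along a subsequence, $\tau_k:=\sigma_k-\sigma^*\wto\tau$ in $L^2$ and $u_k-u^*\wto w$ in
$H^1(\Omega_1)$. The field $w$ solves the homogeneous equations in the skin and vanishes on
$\partial\Omega$. Its average over rotations is therefore $\alpha(r^{-3}-R^{-3})x$ for some
$\alpha$. By convexity, $\sigma^*+\tau$ has von Mises value at most $1$, so
$2\dev\sigma^*:e(w)+|\dev e(w)|^2\le0$ in the skin. Averaging over spheres gives
\[
\frac1{4\pi r^2}\int_{\partial B_r}|\dev e(w)|^2\,d\HH^2\le4\alpha r^{-3}\,(ry').
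\]
As $ry'$ takes both signs, $\alpha=0$ and $\dev e(w)=0$. Equilibrium makes $e(w)$ constant,
and then $w=0$.

By Caccioppoli's inequality, $\tau_k\to0$ strongly outside $B_2$. The limit $\tau$ is
divergence-free and supported in $\overline D$. Hence $\int\tau=0$ and
$\int\sigma^*:\tau=0$. For divergence-free fields, Ne\v cas' inequality gives
\[
\|\tau_k\|_{L^2(B_2)}\le C\|\dev\tau_k\|_{L^2(B_2)}+C\Big|\int_{B_2}\tr\tau_k\,dx\Big| .
\]
Therefore $\limsup\|\tau_k\|^2\le C_3$, with $C_3$ independent of $L$. It follows that
\[
0=\lim\big(G(u_k)-\|\sigma_k\|^2\big)\ge4\pi(L-1)-C_3 ,
\]
which is false for large $L$. We fix such an $L$.

(b) Let $|B_{r_0}|=(1-m)|\Omega|$ and $\chi_\gamma=0$. Let $\vp_\gamma$ be radial, with a
central cavity of profile $q$ that ends at a radius $r_\gamma$, and with the notch
\eqref{notch} placed just inside the unit sphere. The volume constraint holds for a suitable
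$r_\gamma\to r_0$, and $\limsup\PP_\gamma(\vp_\gamma)\le C$. The state has the form
$U(r)\hat x$. In $D$ the radial stress $P$ and the hoop stress $k_\gamma U/r$ obey
\[
U'=P/k_\gamma,\qquad(r^2P)'=2k_\gamma U .
\]
For the solution that is regular at the origin, normalized by $U(r_\gamma)=1$, both $U$ and
$r^2P$ are positive and increasing. Hence $P=O(\gamma)$ on $(0,r_\gamma)$. On $(r_\gamma,1)$
we have $k_\gamma\to1$ in $L^1$, and $dr/k_\gamma\wto dr+h\delta_1$ by \eqref{trans}. By
Gronwall's lemma, $U$ and $P$ are uniformly bounded. Up to a common factor they converge on
$(r_0,1)$ to
\[
U_0=A\Big(r+\frac{r_0^3}{2r^2}\Big),\qquad P_0=A\Big(1-\frac{r_0^3}{r^3}\Big),\qquad
A:=\frac{L-1}{1-r_0^3},
\]
while $(U(1),P(1))\to(U_0(1)+h(L-1),\,L-1)$. For small $r_0$ we have $U_0(1)<L$, so we can
choose $h>0$ with $U_0(1)+h(L-1)=L$.

In the skin $u_\gamma-u^*=\alpha_\gamma(r^{-3}-R^{-3})x$, and matching the ratio $P/U$ at
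$r=1$ gives $\alpha_\gamma\to0$. Thus $\sigma_\gamma$ converges boundedly a.e. The limit has
von Mises value $1$ in the skin, $\frac32A(r_0/r)^3$ for $r_0<r<1$, and $0$ in the cavity.
Hence $\limsup\int F(\sigma_\gamma)\le Cr_0^3$, and (b) follows with \eqref{apriori}.
\end{proof}

\section{Conclusions}\label{conclusions}

For a three-dimensional design region inside a solid skin, one load case, and a convex stress
penalty of at most quadratic growth, the two-scale phase-field problem converges to
$\mathbf{(CP)}_0$. The Ginzburg--Landau term fixes the price of a thin interface but does not
control its mechanical behaviour. As a result, the stress computed with a small $\gamma$ need
not be close to the stress of the body obtained by thresholding $\vp_\gamma$.

Several cases remain open. For penalties that grow faster than quadratically, such as the
$p$-norms with $p>2$ considered in \cite{abchrr}, we have proved the lower bound and the
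example, but not a general matching upper bound. We have not treated several simultaneous
loads, or design regions that reach $\partial\Omega$. In two dimensions a cable costs
perimeter, so the limit may be different.

\end{document}
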